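# ON THE INHERITANCE OF CONSTRAINT QUALIFICATIONS IN ROBUST MULTIOBJECTIVE CONVEX OPTIMIZATION WITH AFFINE UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential optimality conditions for a robust multiobjective convex problem become Kuhn–Tucker conditions when the robust characteristic cone is closed. This cone is the convex hull of the characteristic cones of the individual scenarios, and we ask whether it is closed when all of these are. We study feasible systems of convex inequalities on $\mathbb R^n$ that depend affinely on the uncertain parameters. A nonempty compact set of scenarios has this inheritance property for all such systems if and only if it is a product of polytopes, one for each constraint. In that case it suffices to test one scenario, determined by the constraints, and the basic constraint qualification at a given point is inherited as well. For a class of uncertainty sets containing all polytopes and ellipsoids, inheritance is equivalent to a linear condition at that scenario. For the same class and real analytic constraints, we characterize closedness by a dimension formula, with no assumption on the scenario cones. We apply the results to optimality conditions and to proper efficiency.

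*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C29, 90C46.

*Key words and phrases.* Robust convex optimization, closed cone constraint qualification, basic constraint qualification, critical scenario, properly robust efficient solution.

## 1. Introduction and preliminaries

We write $\operatorname{cl}X$, $\operatorname{co}X$, $\operatorname{ri}X$ and $\operatorname{span}X$ for the closure, convex hull, relative interior and linear hull of a set $X$. For a convex set $X$, the indicator function is $\delta_X$ and the normal cone at $x$ is $N_X(x)$. The subdifferential and conjugate of a convex function $f$ are $\partial f$ and $f^*$.

We identify $(a,r)\in\mathbb R^n\times\mathbb R$ with the affine function $\ell(x)=\langle a,x\rangle-r$. Then $\operatorname{epi}f^*$ is the set of affine functions $\ell\le f$, and $\operatorname{epi}\delta_X^*$ is the set of affine functions that are nonpositive on $X$. If $f$ is finite and convex, and $g$ is proper, lower semicontinuous and convex, then by [13, Theorem 16.4],

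$$\operatorname{epi}(f+g)^*=\operatorname{epi}f^*+\operatorname{epi}g^*. \tag{1.1}$$

**Lemma 1.1.** *Let $Q$ be a closed convex cone in a finite-dimensional space.*

(i) ([13, Theorem 9.1]) *If $R$ is linear and $Q\cap\ker R\subset -Q$, then $R(Q)$ is closed.*

(ii) ([11]; see also [9]) *All linear images of $Q$ are closed if and only if $Q$ is polyhedral.*

We consider the robust multiobjective problem

$$\begin{array}{lll}\text{(RUMP)}&\min&(\varphi_1(x),\dots,\varphi_l(x))\\ &\text{s.t.}&g_j(x,v_j)\le0\quad\forall v_j\in\mathcal V_j,\ j=1,\dots,m,\end{array}$$

where $x\in\mathbb R^n$ and $\varphi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$. The sets $\mathcal U_i\subset\mathbb R^{p_i}$ and $\mathcal V_j\subset\mathbb R^{q_j}$ are nonempty, compact and convex. Each $f_i$ is real valued and continuous, concave in $u_i$, and convex in $x$ for $u_i\in\mathcal U_i$. The feasible set is denoted by $F$. A (weakly, properly) robust efficient solution is a (weakly, properly) efficient solution of (RUMP), where proper efficiency is that of Geoffrion [4].

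Unless stated otherwise, we assume:

**(A)** $F\neq\emptyset$, and $g_j(x,v_j)=a_j(x)+\langle v_j,b_j(x)\rangle$ is real valued and convex in $x$ for every $v_j\in\mathcal V_j$, $j=1,\dots,m$.

A *scenario* is a point $v\in\mathcal V:=\mathcal V_1\times\dots\times\mathcal V_m$. Its feasible set and its characteristic cone are

$$F_v=\{x\mid g_j(x,v_j)\le0,\ j=1,\dots,m\},\qquad K_v=\bigcup_{\lambda_j\ge0}\operatorname{epi}\Big(\sum_{j=1}^m\lambda_jg_j(\cdot,v_j)\Big)^*.$$

The *robust characteristic cone* is $K=\bigcup_{v\in\mathcal V}K_v$.

**Lemma 1.2** ([6, 7]; see also [10, Section 2]). *The set $K$ is a convex cone and $\operatorname{cl}K=\operatorname{epi}\delta_F^*$. It is closed under the Slater condition, that is, if some $x$ satisfies $g_j(x,v_j)<0$ for all $j$ and $v_j\in\mathcal V_j$. The same statements hold for a single scenario $v$, with $K_v$ and $F_v$ in place of $K$ and $F$.*

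Closedness of $K$ is called the *closed cone constraint qualification*. The robust system satisfies the *basic constraint qualification* (BCQ) at $\bar x\in F$ if

$$\ell\in\operatorname{cl}K,\quad \ell(\bar x)=0\quad\Longrightarrow\quad\ell\in K.$$

Equivalently, every vector of $N_F(\bar x)$ lies in a set $\sum_j\lambda_j\partial g_j(\cdot,v_j)(\bar x)$ with $v\in\mathcal V$, $\lambda_j\ge0$ and $\lambda_jg_j(\bar x,v_j)=0$. The BCQ for a scenario $v$ is defined in the same way, using $K_v$. Closedness implies the BCQ at every feasible point. By Lemma 1.2, the robust BCQ at any one point implies

**(L)** every affine function that vanishes on $F$ belongs to $K$.

Lee and Lee [10] characterized the solutions of (RUMP) by sequences of multipliers and scenarios. For weakly and properly robust efficient solutions, they removed the sequences when $K$ is closed. They also showed that closedness of a related cone makes a robust efficient solution proper. In their example of a nonclosed $K$, the cone $K_v$ already fails to be closed for a single scenario. This suggests the question studied here: *if every scenario satisfies the constraint qualification, does the robust counterpart satisfy it too?*

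The cone $K$ is due to Jeyakumar and Li [7], and closedness conditions of this type characterize stable forms of robust duality [3, 7]. The standard sufficient conditions are the Slater condition and linear constraints with polytopic uncertainty [5, 7]. Further duality theorems are given in [8, 15]. For constraints affine in $x$, the cone $K$ is a linear image of a closed convex cone, and Pataki's closedness criterion [12] applies. We do not know of an earlier result that derives closedness of $K$ from closedness of the cones $K_v$ for general convex constraints.

In Section 2 we prove, under (A), that both qualifications are inherited from a single scenario when the sets $\mathcal V_j$ are polytopes. We also prove that products of polytopes are the only compact scenario sets for which closedness is always inherited. In Section 3 we give exact criteria for a larger class of sets, which includes ellipsoids. Assumption (A) is stronger than the concavity in $v_j$ assumed in [10], and Example 2.2 shows that inheritance fails under concavity alone.

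Our use of multipliers with a nonnegative Lagrangian comes from the facial reduction of Borwein and Wolkowicz [2]. The new point is that a qualified scenario ends the reduction after one step. The tangent space argument in Section 3 adapts that of [12] to nonlinear constraints. For deterministic faithfully convex constraints, criteria related to Theorem 3.2 go back to Wolkowicz [14].

## 2. Inheritance of constraint qualifications I

We first combine multipliers and scenarios into one variable. Put

$$C_j=\{\lambda(1,v_j)\mid\lambda\ge0,\ v_j\in\mathcal V_j\},\qquad C=C_1\times\dots\times C_m.$$

These are closed convex cones containing no line. For $w=((\lambda_j,z_j))_{j=1}^m\in\prod_j(\mathbb R\times\mathbb R^{q_j})$, let

$$h_w(x)=\sum_{j=1}^m\big(\lambda_ja_j(x)+\langle z_j,b_j(x)\rangle\big).$$

The map $w\mapsto h_w$ is linear. The functions $h_w$ with $w\in C$ are exactly the functions $\sum_j\lambda_jg_j(\cdot,v_j)$ with $\lambda_j\ge0$ and $v\in\mathcal V$. They are convex and nonpositive on $F$, and

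$$K=\{\ell\mid \ell\le h_w\text{ for some }w\in C\}.$$

Consider the convex cone $W=\{w\in C\mid h_w\ge0\text{ on }\mathbb R^n\}$.

**Definition 2.1.** A scenario $\hat v$ is *critical* if there are $\hat\lambda_j\ge0$ such that $\hat w:=(\hat\lambda_j(1,\hat v_j))_{j=1}^m$ belongs to $\operatorname{ri}W$.

Since $0\in W$, critical scenarios exist. They do not depend on the objectives. We fix such $\hat v$ and $\hat w$, and set

$$J=\{j\mid\hat\lambda_j>0\},\qquad D=\{w\in C\mid c\hat w-w\in C\text{ for some }c>0\}.$$

For $j\in J$, let $\Phi_j$ be the smallest face of $\mathcal V_j$ containing $\hat v_j$. It consists of those $v_j\in\mathcal V_j$ for which $\hat v_j+\varepsilon(\hat v_j-v_j)\in\mathcal V_j$ for some $\varepsilon>0$. Hence $D$ is the product of the convex cones

$$D_j=\mathbb R_+(\{1\}\times\Phi_j)\quad(j\in J),\qquad D_j=\{0\}\quad(j\notin J). \tag{2.1}$$

**Lemma 2.1.**

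(i) *If $w,w'\in C$ and $h_w+h_{w'}\ge0$ on $\mathbb R^n$, then $w,w'\in D$, and $h_w+h_{w'}\le c\,h_{\hat w}$ for some $c>0$.*

(ii) $\operatorname{span}D=D+\mathbb R\hat w$.

(iii) *For $j\in J$, the function $g_j(\cdot,\hat v_j)$ vanishes on $F_{\hat v}$.*

*Proof.* (i) We have $w+w'\in W$. Since $W$ is a convex cone and $\hat w\in\operatorname{ri}W$, there is $c>0$ with $c\hat w-w-w'\in W$. This gives the inequality. Adding $w'$ or $w$ to this vector shows that $c\hat w-w$ and $c\hat w-w'$ lie in $C$.

(ii) If $w\in D$ and $c\hat w-w\in C$, then $c\hat w-w\in D$. Thus $-w\in D+\mathbb R\hat w$. The claim follows because $\operatorname{span}D=D-D$ and $\hat w\in D$.

(iii) On $F_{\hat v}$, the nonnegative function $h_{\hat w}$ is the sum of the nonpositive terms $\hat\lambda_jg_j(\cdot,\hat v_j)$. □

**Definition 2.2.** A closed convex set $X\supset F$ is *reducing* if

$$w\in C,\quad h_w\ge0\text{ on }X\quad\Longrightarrow\quad w\in D\ \text{ and }\ h_w=0\text{ on }X.$$

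The next lemma is the main step.

**Lemma 2.2.** *If the scenario $\hat v$ satisfies the BCQ at some $x_0\in F$, then $F_{\hat v}$ is reducing.*

*Proof.* Let $X=F_{\hat v}$, and let $w\in C$ satisfy $h_w\ge0$ on $X$. Then $0\in\operatorname{epi}(h_w+\delta_X)^*$. By (1.1), there is $\ell\in\operatorname{epi}\delta_X^*=\operatorname{cl}K_{\hat v}$ with $-\ell\le h_w$. Since $x_0\in F\subset X$,

$$0\le-\ell(x_0)\le h_w(x_0)\le0.$$

So $\ell(x_0)=0$, and the BCQ gives $\ell\le h_{w'}$ for some $w'=(\lambda'_j(1,\hat v_j))_j$ with $\lambda_j'\ge0$. Therefore $h_w+h_{w'}\ge0$ on $\mathbb R^n$. By Lemma 2.1(i), we have $w,w'\in D$ and

$$0\le h_w+h_{w'}\le c\,h_{\hat w}.$$

By (2.1), $\lambda_j'=0$ for $j\notin J$. Lemma 2.1(iii) now shows that $h_{w'}$ and $h_{\hat w}$ vanish on $X$. Hence $h_w$ vanishes on $X$. □

For $X\subset\mathbb R^n$, let $R_X(w)$ be the restriction of $h_w$ to $X$. Thus $R_X$ is a linear map onto a finite-dimensional space of functions. We give this space any norm. Convergence in that norm implies pointwise convergence on $X$.

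**Proposition 2.1.** *If $X$ is reducing and $R_X(C)$ is closed, then $\operatorname{cl}K=K+\operatorname{epi}\delta_X^*$.*

*Proof.* Every function on the right is nonpositive on $F$, so it lies in $\operatorname{cl}K$ by Lemma 1.2.

Conversely, let $\ell_k\to\ell$, where $\ell_k\le h_{w_k}$ and $w_k\in C$. Put $\psi_k=R_X(w_k)$. Suppose that $(\psi_k)$ is unbounded. Along a subsequence, $\|\psi_k\|\to\infty$ and $\psi_k/\|\psi_k\|\to\psi$, where $\psi\in R_X(C)$ and $\|\psi\|=1$. For $x\in X$,

$$\psi(x)\ge\lim_k\frac{\ell_k(x)}{\|\psi_k\|}=0.$$

Since $X$ is reducing, $\psi=0$, a contradiction.

Thus a subsequence of $(\psi_k)$ converges to $R_X(w)$ for some $w\in C$. Then $\ell\le h_w+\delta_X$, and (1.1) gives $\ell\in\operatorname{epi}h_w^*+\operatorname{epi}\delta_X^*\subset K+\operatorname{epi}\delta_X^*$. □

**Theorem 2.1** (Inheritance Theorem). *Assume* (A), *let $\mathcal V_1,\dots,\mathcal V_m$ be polytopes, and let $\hat v$ be a critical scenario.*

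(i) *If $\hat v$ satisfies the BCQ at some point of $F$, then*

$$\operatorname{cl}K=K+\operatorname{cl}K_{\hat v}. \tag{2.2}$$

(ii) *If $K_{\hat v}$ is closed, then $K$ is closed.*

(iii) *If $\hat v$ satisfies the BCQ at $\bar x\in F$, then the robust system satisfies the BCQ at $\bar x$.*

*Proof.* The cone $C$ is polyhedral, so $R_{F_{\hat v}}(C)$ is closed. Lemma 2.2 and Proposition 2.1 give (i).

If $K_{\hat v}$ is closed, then (i) applies and $\operatorname{cl}K=K+K_{\hat v}=K$. This proves (ii).

For (iii), let $\ell\in\operatorname{cl}K$ with $\ell(\bar x)=0$. By (i), $\ell=\ell_1+\ell_2$ with $\ell_1\in K$ and $\ell_2\in\operatorname{cl}K_{\hat v}$. Both terms are nonpositive at $\bar x$, so both vanish there. The BCQ for $\hat v$ gives $\ell_2\in K_{\hat v}$, and hence $\ell\in K$. □

**Remark 2.1.** Suppose that $m=1$, $J=\{1\}$ and the constraint is differentiable in $x$. The hypothesis of (iii) then says that $g_1(\cdot,\hat v_1)$ vanishes near $\bar x$. This special case also follows by applying the pseudonormality theory of Bertsekas and Ozdaglar [1] to the constraints indexed by the vertices of $\mathcal V_1$.

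For the converse of Theorem 2.1(ii), we allow any nonempty compact set $\mathcal S\subset\prod_j\mathbb R^{q_j}$ of scenarios. It need not be convex or a product. Call a system $(g_1,\dots,g_m)$, in any number $n$ of variables, *admissible* if:

- each $g_j$ is affine in $v_j$, and convex in $x$ for every $v\in\mathcal S$;
- $\bigcap_{v\in\mathcal S}F_v\ne\emptyset$;
- $K_v$ is closed for every $v\in\mathcal S$.

**Theorem 2.2.** *For a nonempty compact set $\mathcal S$, the following are equivalent:*

(i) *$\mathcal S$ is a product of polytopes $\mathcal V_j\subset\mathbb R^{q_j}$;*

(ii) *$\bigcup_{v\in\mathcal S}K_v$ is closed and convex for every admissible system;*

(iii) *$\operatorname{co}\bigcup_{v\in\mathcal S}K_v$ is closed for every admissible system of polynomials of degree at most two in $x$.*

*Proof.* Theorem 2.1 and Lemma 1.2 give (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

Assume (iii). Let $\mathcal V_j$ be the convex hull of the $j$th projection of $\mathcal S$. Every admissible system satisfies (A) for these sets, with $F=\bigcap_{v\in\mathcal S}F_v$. Each $h_w$, $w\in C$, is a finite nonnegative combination of functions $g_j(\cdot,v_j)$ with $v\in\mathcal S$. By (1.1) and the convexity of $K$, it follows that $K=\operatorname{co}\bigcup_{v\in\mathcal S}K_v$.

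We first show that $\mathcal S=\mathcal V$. Suppose that $\bar v\in\mathcal V\setminus\mathcal S$. Take variables $x=(s,t,y)\in\mathbb R\times\mathbb R^m\times\prod_j\mathbb R^{q_j}$, put $t_{m+1}=t_1$, and define

$$g_j(x,v_j)=s^2+t_j-t_{j+1}+\langle v_j-\bar v_j,y_j\rangle. \tag{2.3}$$

The origin is feasible. Given $v\ne\bar v$, choose $y$ so that the numbers $c_j=\langle v_j-\bar v_j,y_j\rangle$ have sum $-m$. The equations $t_j-t_{j+1}=-1-c_j$ are then solvable, and with $s=0$ every constraint has value $-1$. Thus every $v\in\mathcal S$ satisfies the Slater condition, and the system is admissible.

Since $\sum_jg_j(x,\bar v_j)=ms^2$, the function $\ell(x)=s$ vanishes on $F$. Hence $\ell\in\operatorname{cl}K$. If $\ell\in K$, then setting $t=0$ and $y=0$ gives $s\le(\sum_j\lambda_j)s^2$ for all $s$, which is impossible. This contradicts (iii).

Now suppose that one of the sets, say $\mathcal V_1$, is not a polytope. Then $C_1$ is not polyhedral. By Lemma 1.1(ii), there is a linear map $B$ into some $\mathbb R^n$ such that $B(C_1)$ is not closed. Let $g_1(x,v_1)=\langle B(1,v_1),x\rangle$, and let $g_j=0$ for $j>1$. The origin is feasible and each $K_v$ is finitely generated, so the system is admissible. But $K=B(C_1)\times\mathbb R_+$ is not closed, again contradicting (iii). □

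**Remark 2.2.** In (2.3), every scenario except $\bar v$ satisfies the Slater condition, and $\bar v$ can be any point of $\mathcal V$. So in general the critical scenario in Theorem 2.1 cannot be replaced by a nominal scenario, or by the set of all vertices.

**Example 2.1.** Let $m=1$, let $\mathcal V_1\subset\mathbb R^n$ be a polytope containing $0$, and let

$$g_1(x,v)=\max\{\|x\|-1,0\}+\langle v,x\rangle.$$

The Slater condition fails, and for $n\ge2$ the constraint is not polyhedral. The function $g_1(\cdot,v)$ is nonnegative only for $v=0$, so $\hat v=0$. The set $F_{\hat v}$ is the unit ball, and $K_{\hat v}=\{(a,r)\mid\|a\|\le r\}$ is closed. By Theorem 2.1, $K$ is closed.

**Example 2.2.** Let $g_1(x,v)=vx-v^2$, with $x\in\mathbb R$ and $v\in[0,1]$. This function is concave, but not affine, in $v$. Every $K_v$ is finitely generated. The functions $x-v$, $0<v\le1$, belong to $K$. Their limit $x$ does not, since this would require $\lambda v=1$ and $\lambda v^2\le0$. Thus closedness is not inherited.

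**Example 2.3.** Formula (2.2) needs its hypothesis. Let $g_1(x,v)=(1-v)x_1^2+v(x_1+x_2^2)$, with $v\in[0,1]$. Then $F=\{0\}$, $\hat v=0$, and $F_{\hat v}$ is the line $x_1=0$. The function $x_2$ belongs to $\operatorname{cl}K$. In a decomposition $x_2=\ell_1+\ell_2$ as in (2.2), the function $\ell_2$ would vanish on that line. This would give $x_2\le\lambda vx_2^2$ for all $x_2$, which is false.

We now return to (RUMP). In the next theorem, the sequences of [10, Theorems 2.3 and 2.4] are replaced by exact multipliers and the normal cone of one fixed scenario.

**Theorem 2.3.** *Under the assumptions of Theorem* 2.1(i), *the following are equivalent for $\bar x\in F$:*

(i) *$\bar x$ is a weakly (respectively, properly) robust efficient solution;*

(ii) *there are $\mu_i\ge0$, not all zero (respectively, all positive), $\bar u_i\in\mathcal U_i$, $\lambda_j\ge0$ and $\bar v_j\in\mathcal V_j$ such that $f_i(\bar x,\bar u_i)=\varphi_i(\bar x)$ and $\lambda_jg_j(\bar x,\bar v_j)=0$ for all $i,j$, and*

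$$0\in\sum_{i=1}^l\mu_i\partial f_i(\cdot,\bar u_i)(\bar x)+\sum_{j=1}^m\lambda_j\partial g_j(\cdot,\bar v_j)(\bar x)+N_{F_{\hat v}}(\bar x).$$

*If $\hat v$ satisfies the BCQ at $\bar x$, the last term can be omitted.*

*Proof.* By linear scalarization (see [4] for the proper case), (i) is equivalent to $0\in\sum_i\mu_i\partial\varphi_i(\bar x)+N_F(\bar x)$ with weights as in (ii). By [10, (2.2)], $\partial\varphi_i(\bar x)$ is the union of the sets $\partial f_i(\cdot,u_i)(\bar x)$ over the maximizers $u_i$.

A vector $a$ lies in $N_F(\bar x)$ exactly when $\langle a,\cdot-\bar x\rangle\in\operatorname{cl}K$. By (2.2), this means that $\langle a,\cdot-\bar x\rangle=\ell_1+\ell_2$, where $\ell_1\in K$ and $\ell_2\in\operatorname{cl}K_{\hat v}$ both vanish at $\bar x$. The gradients of such functions $\ell_1$ are exactly the vectors in the sets $\sum_j\lambda_j\partial g_j(\cdot,\bar v_j)(\bar x)$ with $\lambda_jg_j(\bar x,\bar v_j)=0$. The gradients of such functions $\ell_2$ form $N_{F_{\hat v}}(\bar x)$. This proves the equivalence. If $\hat v$ satisfies the BCQ at $\bar x$, Theorem 2.1(iii) allows $\ell_2=0$. □

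For a robust efficient solution $\bar x$, the *augmented system* consists of the constraints of (RUMP) together with

$$f_i(x,u_i)-\varphi_i(\bar x)\le0\qquad\forall u_i\in\mathcal U_i,\ i=1,\dots,l.$$

Let $\tilde F$ be its feasible set and $\tilde K$ its robust characteristic cone. Proposition 2.2 of [10] states that $\bar x$ is properly robust efficient if $\tilde K$ is closed. Condition (L) is already enough.

**Proposition 2.2.** *Let $\bar x$ be robust efficient. If every affine function vanishing on $\tilde F$ belongs to $\tilde K$, then $\bar x$ is properly robust efficient.*

*Proof.* By efficiency, $\varphi:=\sum_i(\varphi_i-\varphi_i(\bar x))$ vanishes on $\tilde F$. Choose $x_0\in\operatorname{ri}\tilde F$ and $\xi\in\partial\varphi(x_0)$, and put $\ell=\langle\xi,\cdot-x_0\rangle$. Then $\ell\le\varphi$. So $\ell$ is nonpositive on $\tilde F$ and vanishes at a relative interior point, which forces $\ell=0$ on $\tilde F$.

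Hence $-\ell\in\tilde K$, and there are $\mu_i\ge0$ with $-\ell\le\sum_i\mu_i(\varphi_i-\varphi_i(\bar x))$ on $F$. Adding $\ell\le\varphi$ gives

$$0\le\sum_{i=1}^l(1+\mu_i)\big(\varphi_i(x)-\varphi_i(\bar x)\big)\qquad(x\in F).$$

A minimizer of a positively weighted sum is properly efficient [4]. □

**Corollary 2.1.** *Assume* (A). *Let each $f_i$ be affine in $u_i$, and let all $\mathcal U_i$ and $\mathcal V_j$ be polytopes. If $\bar x$ is robust efficient and a critical scenario of the augmented system satisfies the BCQ at $\bar x$, then $\bar x$ is properly robust efficient.*

*Proof.* The augmented system satisfies (A). By Theorem 2.1(iii), it satisfies the BCQ at $\bar x$, and hence (L). Apply Proposition 2.2. □

## 3. Inheritance of constraint qualifications II

By Theorem 2.2, inheritance can fail for every uncertainty set that is not a polytope. We now determine when it fails for the following class of sets.

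**Definition 3.1.** For a compact convex set $V$ and $v\in V$, put

$$T_V(v)=\operatorname{cl}\big(\mathbb R_+(V-v)\big),\qquad L_V(v)=T_V(v)\cap(-T_V(v)).$$

We call $V$ *tangentially closed at $v$* if $\mathbb R_+(V-v)+L_V(v)=T_V(v)$, and *tangentially closed* if this holds at every $v\in V$.

This is a version, for compact sets, of the niceness condition on cones used in [12]. It holds at relative interior points, and everywhere on a polytope, because $\mathbb R_+(V-v)$ is then closed. It also holds at a relative boundary point with a unique supporting hyperplane in the affine hull of $V$. There $T_V(v)$ is a half-space of $\operatorname{span}(V-v)$ bounded by $L_V(v)$, and $V-v\not\subset L_V(v)$. In particular, ellipsoids are tangentially closed.

For $j\in J$, put

$$L_j=L_{\mathcal V_j}(\hat v_j),\qquad M_j=\operatorname{span}(\Phi_j-\hat v_j).$$

If $\mathcal V_j$ is a polytope, or if $\hat v_j\in\operatorname{ri}\mathcal V_j$, then $L_j=M_j$. At a relative boundary point of an ellipsoid, $L_j$ is the tangent space and $M_j=\{0\}$. Finally, let

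$$Q=\operatorname{cl}(C+\mathbb R\hat w),\qquad E=Q\cap(-Q).$$

**Lemma 3.1.**

(i) *The spaces $E$ and $\operatorname{span}D$ are products whose $j$th factors are $\{0\}$ for $j\notin J$. For $j\in J$, the factors are, respectively,*

$$\mathbb R(1,\hat v_j)+(\{0\}\times L_j)\qquad\text{and}\qquad\mathbb R(1,\hat v_j)+(\{0\}\times M_j).$$

(ii) *We have $\operatorname{span}D\subset E$, and $h_e=0$ on $F$ for every $e\in E$.*

(iii) *If $\mathcal V_j$ is tangentially closed at $\hat v_j$ for every $j\in J$, then $Q=C+E$.*

*Proof.* Since $\hat w_j\in C_j$, we have $C+\mathbb R\hat w=\prod_j(C_j+\mathbb R\hat w_j)$. For $j\notin J$, the $j$th factor is $C_j$, which is closed and contains no line. For $j\in J$, it is the direct sum

$$\mathbb R(1,\hat v_j)+\big(\{0\}\times\mathbb R_+(\mathcal V_j-\hat v_j)\big).$$

Taking closures gives the description of $E$ and statement (iii). The description of $\operatorname{span}D$ follows from (2.1).

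By Lemma 2.1(ii), the subspace $\operatorname{span}D$ lies in $Q$, and therefore in $E$. For $x\in F$, the linear functional $w\mapsto h_w(x)$ is nonpositive on $C$ and zero at $\hat w$. It is thus nonpositive on $Q$ and zero on $E$. □

**Proposition 3.1.** *Let $X$ be reducing.*

(i) *If* (L) *holds, then $R_X(E)=R_X(\operatorname{span}D)$.*

(ii) *If $R_X(E)=R_X(\operatorname{span}D)$ and $\mathcal V_j$ is tangentially closed at $\hat v_j$ for every $j\in J$, then $\operatorname{cl}K=K+\operatorname{epi}\delta_X^*$.*

*Proof.* Write $R=R_X$. Since $h_{\hat w}\ge0$ and $X$ is reducing, $R(\hat w)=0$. Consequently,

$$R(\operatorname{span}D)=R(D),\qquad R(Q)\subset\operatorname{cl}R(C).$$

(i) Let $e\in E$. Both $R(e)$ and $-R(e)$ lie in $\operatorname{cl}R(C)$, so both are convex on $X$. Thus $R(e)$ is the restriction of an affine function $\ell$ on $\mathbb R^n$. By Lemma 3.1(ii), $\ell$ vanishes on $F$.

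Condition (L) gives $w,w'\in C$ with $\ell\le h_w$ and $-\ell\le h_{w'}$. Then $h_w+h_{w'}\ge0$, so $w\in D$ by Lemma 2.1(i). Since $X$ is reducing, $h_w+h_{w'}=0$ on $X$. It follows that $\ell=h_w$ on $X$, so $R(e)\in R(D)$. The reverse inclusion follows from Lemma 3.1(ii).

(ii) By Lemma 3.1(iii),

$$R(Q)=R(C)+R(E)=R(C)+R(D)=R(C).$$

Take a point of $Q\cap\ker R$ and write it as $w+e$, with $w\in C$ and $e\in E$. Choose $d\in D$ with $R(d)=R(e)$. Then $w+d\in C$ and $R(w+d)=0$, so $w+d\in D$ because $X$ is reducing. Hence $w\in\operatorname{span}D\subset E$, and $w+e\in E\subset-Q$.

By Lemma 1.1(i), $R(C)=R(Q)$ is closed. Proposition 2.1 completes the proof. □

**Theorem 3.1.** *Assume* (A). *Let $\hat v$ be a critical scenario with $K_{\hat v}$ closed, and let $\mathcal V_j$ be tangentially closed at $\hat v_j$ for every $j\in J$. Then the following are equivalent:*

(i) *$K$ is closed;*

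(ii) *the robust system satisfies the BCQ at some point of $F$;*

(iii) *condition* (L) *holds;*

(iv) *for every $j\in J$ and $z\in L_j$, there are $z_k\in M_k$, $k\in J$, such that*

$$\langle z,b_j(x)\rangle=\sum_{k\in J}\langle z_k,b_k(x)\rangle\qquad\text{for all }x\in F_{\hat v}.$$

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) were noted in Section 1. By Lemma 2.2, $X=F_{\hat v}$ is reducing. By Lemmas 2.1(iii) and 3.1, statement (iv) says exactly that $R_X(E)=R_X(\operatorname{span}D)$. So Proposition 3.1(i) gives (iii) ⇒ (iv). If (iv) holds, Proposition 3.1(ii) gives $\operatorname{cl}K=K+K_{\hat v}=K$. □

**Remark 3.1.** Under these assumptions, either $K$ is closed or the robust BCQ fails at every feasible point. Under the Slater condition, $K_{\hat v}$ is closed and $J=\emptyset$, so (iv) holds for all uncertainty sets. Condition (iv) also holds if, for each $j\in J$, the set $\mathcal V_j$ is a polytope or $\hat v_j\in\operatorname{ri}\mathcal V_j$.

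**Example 3.1.** In Example 2.1, let $n\ge2$ and replace $\mathcal V_1$ by a Euclidean ball of positive radius containing $0$. We still have $\hat v=0$, the cone $K_{\hat v}$ is closed, and $b_1(x)=x$. Condition (iv) reduces to $L_1=M_1$. Hence $K$ is closed if $0$ is interior to $\mathcal V_1$. If $0$ is a boundary point, the robust BCQ fails at every feasible point, although every $K_v$ is closed.

For analytic constraints, the assumption on $K_{\hat v}$ can be removed. When the functions $g_j(\cdot,v_j)$, $v_j\in\mathcal V_j$, are differentiable, fix $\bar x\in F$ and put

$$G=\operatorname{span}\{\nabla_xg_j(\bar x,v_j)\mid j\in J,\ v_j\in\Phi_j\},\qquad H=\bar x+G^\perp.$$

**Lemma 3.2.** *For differentiable constraints,*

$$K\cap(-K)=\{\langle a,\cdot-\bar x\rangle\mid a\in G\}.$$

*Consequently, $F\subset H$ and $\operatorname{epi}\delta_H^*\subset K$, and* (L) *holds if and only if $\dim F+\dim G=n$.*

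*Proof.* The point $\bar x$ minimizes $h_{\hat w}$, so $\nabla h_{\hat w}(\bar x)=0$. By (2.1) and Lemma 2.1(ii),

$$G=\{\nabla h_w(\bar x)\mid w\in\operatorname{span}D\}=\{\nabla h_w(\bar x)\mid w\in D\}.$$

For $w\in D$, Lemma 3.1(ii) gives $h_w(\bar x)=0$. Convexity then gives $\langle\nabla h_w(\bar x),\cdot-\bar x\rangle\le h_w$. Since $G$ is a subspace, this proves the inclusion $\supset$.

Conversely, suppose that $\ell\le h_w$ and $-\ell\le h_{w'}$ with $w,w'\in C$. Then $\ell$ vanishes on $F$, and $w\in D$ by Lemma 2.1(i). Thus $\ell(\bar x)=h_w(\bar x)=0$, and differentiability gives $\nabla\ell=\nabla h_w(\bar x)\in G$.

So $K\cap(-K)$ is the space of affine functions vanishing on $H$. These functions vanish on $F$, whence $F\subset H$. Every element of $\operatorname{epi}\delta_H^*$ is such a function minus a nonnegative constant, and therefore lies in $K$. The last assertion holds because the affine functions vanishing on $F$ form a space of dimension $n-\dim F$. □

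**Theorem 3.2.** *Assume* (A). *Let $g_j(\cdot,v_j)$ be real analytic on $\mathbb R^n$ for all $j$ and $v_j\in\mathcal V_j$. Let $\hat v$ be a critical scenario, and let $\mathcal V_j$ be tangentially closed at $\hat v_j$ for every $j\in J$. For any $\bar x\in F$, the following are equivalent:*

(i) *$K$ is closed;*

(ii) *the robust system satisfies the BCQ at some point of $F$;*

(iii) $\dim F+\dim G=n$;

(iv) *the functions $g_j(\cdot,\hat v_j)$ and $\langle z,b_j(\cdot)\rangle$, for $j\in J$ and $z\in L_j$, vanish on $H$.*

*Proof.* Clearly (i) implies (ii). Statement (ii) implies (L), and hence (iii) by Lemma 3.2.

By Lemma 3.1(i), statement (iv) means that $R_H(E)=\{0\}$. If (iii) holds, then $F$ has nonempty interior relative to $H$. For $e\in E\subset\operatorname{span}C$, the function $h_e$ is analytic and vanishes on $F$. It therefore vanishes on $H$. This proves (iv).

Assume (iv). We check that $H$ is reducing. Let $w\in C$ with $h_w\ge0$ on $H$. By (1.1), there is $\ell\in\operatorname{epi}\delta_H^*$ with $-\ell\le h_w$. By Lemma 3.2, $\ell\le h_{w'}$ for some $w'\in C$. Lemma 2.1(i) gives $w\in D\subset E$, and (iv) then gives $h_w=0$ on $H$.

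Since $R_H(E)=R_H(\operatorname{span}D)=\{0\}$, Proposition 3.1(ii) and Lemma 3.2 yield $\operatorname{cl}K=K+\operatorname{epi}\delta_H^*=K$. □

**Remark 3.2.** For polynomial constraints with polytopic or ellipsoidal uncertainty, (iv) is a finite set of polynomial identities once $\hat w$ and a feasible point are known. The implication (iv) ⇒ (i) uses only differentiability. Differentiability is not enough for (iii) ⇒ (i). For the constraint $v\min\{x,0\}^2\le0$, $v\in[0,1]$, of [10, Example 2.1], we have $F=\mathbb R_+$ and $G=\{0\}$, but $K$ is not closed.

The class of tangentially closed sets cannot be enlarged in these two theorems.

**Proposition 3.2.** *Let $\mathcal V_1\subset\mathbb R^q$ be a compact convex set that is not tangentially closed. Then there is a constraint satisfying* (A), *linear in $x\in\mathbb R^q$, such that every $K_v$ is closed and the robust BCQ holds at some point, but $K$ is not closed.*

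*Proof.* Suppose that tangential closedness fails at $\bar v$. Write $\Gamma=\mathbb R_+(\mathcal V_1-\bar v)$, $T=\operatorname{cl}\Gamma$ and $L=T\cap(-T)$. Let $P$ be the orthogonal projection onto $L^\perp$, and put $g_1(x,v)=\langle P(v-\bar v),x\rangle$. Every $K_v$ is finitely generated, and $K=P(\Gamma)\times\mathbb R_+$.

The cone $P(T)=T\cap L^\perp$ is closed, contains no line, and is the closure of $P(\Gamma)$. It differs from $P(\Gamma)$ because $\Gamma+L\ne T$. Thus $K$ is not closed, and $\operatorname{cl}K$ contains no line. By Lemma 1.2, no nonzero affine function vanishes on $F$. So $F$ has an interior point, and the BCQ holds there. □

**Example 3.2.** Let $\alpha\in\mathbb R$, and consider on $\mathbb R^3$ the constraints

$$g_1(x,r)=x_1^2+rx_1,\qquad g_2(x,(s,t))=s(x_1+\alpha x_2)+t(x_3^2-1),$$

with $\mathcal V_1=[-1,1]$ and $\mathcal V_2=\{(s,t)\mid s^2+(t-1)^2\le1\}$.

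Suppose that $\lambda_1g_1+\lambda_2g_2\ge0$ on $\mathbb R^3$, where $\lambda_1,\lambda_2\ge0$. Evaluation at $0$ gives $\lambda_2t=0$. Hence $\lambda_2s=0$, and then $\lambda_1r=0$. These conditions are also sufficient. Thus $J=\{1,2\}$, $\hat v=0$, $\Phi_1=[-1,1]$ and $\Phi_2=\{0\}$.

At $\bar x=0$ we get $H=\{x\mid x_1=0\}$. The functions in Theorem 3.2(iv) span the same space as $x_1^2$, $x_1$ and $x_1+\alpha x_2$. Therefore $K$ is closed exactly when $\alpha=0$. The cone $K_{\hat v}$ is that of the inequality $x_1^2\le0$ and is never closed. So closedness of $K_{\hat v}$ is not necessary for closedness of $K$.

Finally, we make the hypothesis of [10, Proposition 2.2] explicit.

**Corollary 3.1.** *Assume* (A). *Let each $f_i$ be affine in $u_i$, and let all $f_i$ and $g_j$ be differentiable in $x$. Let $\bar x$ be robust efficient, and let $\tilde G$ be the space $G$ of the augmented system at $\bar x$. If*

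$$\dim\tilde F+\dim\tilde G=n, \tag{3.1}$$

*then $\bar x$ is properly robust efficient. If the functions are real analytic in $x$ and all uncertainty sets are tangentially closed, then* (3.1) *is equivalent to closedness of $\tilde K$.*

*Proof.* The first assertion follows from Lemma 3.2 and Proposition 2.2. The second is Theorem 3.2 applied to the augmented system. □

## References

[1] D. P. Bertsekas and A. E. Ozdaglar, *Pseudonormality and a Lagrange multiplier theory for constrained optimization*, J. Optim. Theory Appl. **114** (2002), 287–343.

[2] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl. **83** (1981), 495–530.

[3] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems*, arXiv:1803.04673.

[4] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

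[5] M. A. Goberna, V. Jeyakumar, G. Li and J. Vicente-Pérez, *Robust solutions to multi-objective linear programs with uncertain data*, arXiv:1402.3095.

[6] V. Jeyakumar, G. M. Lee and N. Dinh, *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim. **14** (2003), 534–547.

[7] V. Jeyakumar and G. Li, *Strong duality in robust convex programming: complete characterizations*, SIAM J. Optim. **20** (2010), 3384–3407.

[8] V. Jeyakumar, G. Li and J. Wang, *Some robust convex programs without a duality gap*, J. Convex Anal. **20** (2013), 377–394.

[9] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. **102** (1959), 79–107.

[10] J. H. Lee and G. M. Lee, *On sequential optimality conditions for robust multiobjective convex optimization problems*, Linear Nonlinear Anal. **1** (2015), 221–246.

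[11] H. Mirkil, *New characterizations of polyhedral cones*, Canad. J. Math. **9** (1957), 1–4.

[12] G. Pataki, *On the closedness of the linear image of a closed convex cone*, Math. Oper. Res. **32** (2007), 395–412.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, NJ, 1970.

[14] H. Wolkowicz, *Geometry of optimality conditions and constraint qualifications: the convex case*, Math. Programming **19** (1980), 32–60.

[15] J. Zhen, D. Kuhn and W. Wiesemann, *A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle*, arXiv:2105.00760.
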